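# Minimum size globally rigid subgraphs of tough graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is globally rigid in $\mathbb R^d$ if a generic placement of its vertices in $\mathbb R^d$ can be recovered, up to isometry, from the lengths of its edges. On $n\ge d+2$ vertices this requires at least $dn-\binom{d+1}2+1$ edges. We ask which graphs have a globally rigid spanning subgraph of exactly this size. For $d=1$ they are the Hamiltonian graphs.

We prove that there is an absolute constant $c$ such that, for every $d\ge2$, every $d(d+1)$-connected and $(c\,d\log d)$-tough graph has such a subgraph. For all sufficiently large $d$ this gives the exact toughness threshold: any toughness above $(d(d+1)-1)/2$ suffices, and this value does not. It also follows that every sufficiently connected unit disk graph has a spanning subgraph with $2n-2$ edges that is globally rigid in the plane.

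## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices. Together with a map $p:V\to\mathbb R^d$ it forms a *framework* $(G,p)$. The framework is *globally rigid* if every other placement in $\mathbb R^d$ with the same edge lengths is the image of $p$ under an isometry. It is *generic* if the coordinates of $p$ are algebraically independent over $\mathbb Q$. In a fixed dimension, either all generic frameworks of $G$ are globally rigid or none is [6, 11]. In the first case $G$ is called *globally rigid in $\mathbb R^d$*.

Write $D=\binom{d+1}2$. Hendrickson [13] proved that a globally rigid graph on $n\ge d+2$ vertices is $(d+1)$-connected and stays rigid after the deletion of any edge. Hence it has at least $dn-D+1$ edges. If equality holds, its edge set is a circuit of the rigidity matroid, and we call the graph a *globally rigid circuit* in $\mathbb R^d$.

### 1.1 The spanning globally rigid circuit problem

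Jordán and Mihálykó [14] introduced the problem of finding a smallest globally rigid spanning subgraph, as an extension of the Hamilton cycle problem. They analyse their approximation algorithm in the plane by comparing its output with the lower bound $2n-2$. We ask when the lower bound is attained: *which graphs contain a spanning globally rigid circuit?*

High connectivity is not enough. If $b>da$, then every spanning subgraph of $K_{a,b}$ with minimum degree at least $d+1$ has more than $dn$ edges. The analogy with Hamilton cycles suggests toughness instead. A graph is *$t$-tough* if $G-S$ has at most $\max\{1,|S|/t\}$ components for every $S\subseteq V$.

We show that for every $d\ge2$, connectivity $d(d+1)$ together with toughness $c\,d\log d$ guarantees a spanning globally rigid circuit, where $c$ is an absolute constant (Theorem 5.2). The connectivity bound cannot be lowered for large $d$. In that range we also obtain the exact threshold in terms of toughness alone (Theorem 5.4).

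The proof has two independent parts. In Section 3 we show that certain sparse spanning subgraphs of a $d(d+1)$-connected graph can be completed to globally rigid circuits inside that graph. We start from a flexible framework in special position and add edges while retaining a single stress of maximum rank. In Section 4 we construct, in every sufficiently tough non-complete graph, a spanning tree of maximum degree at most three whose leaves induce a highly connected subgraph. This tree supplies the sparse subgraph.

### 1.2 Previous work

Villányi [20] proved that $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$. Garamvölgyi and Jordán [10], extending the planar bound of [14], showed that a minimally globally rigid graph on $n\ge d+2$ vertices has at most $(d+1)n-\binom{d+2}2$ edges. For the graphs considered here, these results give a subgraph with up to $n-d-2$ more edges than the lower bound. We remove this excess entirely. We know of no earlier work relating the excess to toughness.

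For $d=1$, the assertion that large toughness suffices is Chvátal's conjecture [5], a proof of which appears in the recent preprint [22]. We do not use it. In a complete graph, the $d$th power of a Hamilton cycle contains a spanning globally rigid circuit, by the proof of [14, Lemma 6.1]. That construction is unavailable here, since tough graphs may have arbitrarily large girth [3].

Win [21] showed that 1-tough graphs have spanning trees of maximum degree at most three. The new feature of our tree is the connectivity of its leaf set.

Our initial stress comes from Alfakih [2], who used the orthogonal representations of Lovász, Saks and Schrijver [15]. Connelly, Gortler and Theran [7] studied the sets of such stresses and of the frameworks carrying them, and our dimension estimate for stressed frameworks is of the same kind as theirs. We combine it with Villányi's random ordering lemma, applied to non-generic frameworks.

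### 1.3 Motivation and applications

In sensor network localization, an edge represents a distance that can be measured. A spanning globally rigid circuit determines a generic network with as few measurements as would be needed if every pair of sensors were within range. The usual model of a planar network is a unit disk graph. In these graphs connectivity forces toughness, so a sufficiently large constant connectivity guarantees that $2n-2$ measurements suffice (Corollary 5.5).

## 2 Stresses, motions and connectivity

This section lists the definitions and known results that we need. We allow complex placements $p:V\to\mathbb C^d$, with the bilinear product $x\cdot y=\sum x_iy_i$. A placement is in *general position* if any $d+1$ of its points are affinely independent.

A *motion* of $(G,p)$ is a map $q:V\to\mathbb C^d$ satisfying
$$(p(u)-p(v))\cdot(q(u)-q(v))=0 \tag{1}$$
for all $uv\in E$. The matrix of this linear system is the *rigidity matrix* $R(G,p)$. A motion is *trivial* if $q(v)=Ap(v)+b$ for all $v$, with $A$ skew-symmetric.

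The following standard facts hold, over $\mathbb C$ as over $\mathbb R$, for placements of at least $d+1$ points in general position.

* **(M1)** The trivial motions form a space of dimension $D$. The pair $A,b$ is determined by the values of the motion at any $d$ vertices.
* **(M2)** The value of a motion at $v$ is a rational function of $p$ and of its values at any $d$ neighbours of $v$.
* **(M3)** Every motion of a complete graph is trivial.

A *stress* of $(G,p)$ is a vector $\omega\in\mathbb C^E$ with $R(G,p)^T\omega=0$. Equivalently, $\sum_{u:uv\in E}\omega_{uv}(p(v)-p(u))=0$ at every vertex $v$. Its *stress matrix* $\Omega(\omega)$ is the Laplacian of $G$ with edge weights $\omega$. In general position this matrix has rank at most $n-d-1$.

**Theorem 2.1.** [6] *If a generic framework in $\mathbb R^d$ on $n\ge d+2$ vertices has a real stress whose stress matrix has rank $n-d-1$, then it is globally rigid.*

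**Theorem 2.2.** [2, Section 3] *Every $(d+1)$-connected graph on $n$ vertices has a framework in general position in $\mathbb R^d$ with a stress whose stress matrix has rank $n-d-1$.*

Given an ordering of $V$, let $N^-(v)$ be the set of neighbours of $v$ that precede it. Put $a(v)=d+1$ if $|N^-(v)|\ge d+1$ and $N^-(v)$ is not a clique. Otherwise put $a(v)=\min\{|N^-(v)|,d\}$.

**Lemma 2.3.** [20, Lemma 3.2] *Let $d\ge2$. Suppose that for every vertex $v$ of $G$, the neighbourhood $N(v)$ has at least $d(d+1)$ vertices and is not a clique, and any two distinct maximal cliques of $G[N(v)]$ share at most $d-2$ vertices. Then some ordering satisfies $\sum_v a(v)\ge dn$.*

A graph is *$d$-degenerate* if it has no subgraph of minimum degree at least $d+1$. A non-complete $t$-tough graph has connectivity at least $2t$. We also need the following theorems of Mader and of Enomoto, Jackson, Katerinis and Saito.

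**Theorem 2.4.** [17] *Every cycle of a minimally $k$-connected graph contains a vertex of degree $k$.*

**Theorem 2.5.** [9] *If $K$ is a positive even integer, then every $K$-tough graph on more than $K$ vertices has a $K$-regular spanning subgraph.*

## 3 Completing a sparse subgraph

We first show that a highly connected graph has few non-trivial motions, even when the placement is allowed to vary.

**Lemma 3.1.** *Let $d\ge2$ and let $G$ be $d(d+1)$-connected. Let $\mathcal N\subseteq\mathbb C^{2dn}$ be the set of pairs $(p,q)$ such that $p$ is in general position and $q$ is a non-trivial motion of $(G,p)$. Then $\dim\mathcal N\le dn$.*

*Proof.* The set $\mathcal N$ is constructible and defined over $\mathbb Q$. So it suffices to show that the coordinates of each $(p,q)\in\mathcal N$ have transcendence degree at most $dn$ over $\mathbb Q$.

We use induction on $n$. By adding edges, we may assume that every pair satisfying (1) is an edge of $G$. By (M3), $G$ is not complete, so $n\ge d(d+1)+2$.

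Suppose that some $N(v)$ is a clique. Then $G-v$ is $d(d+1)$-connected. By (M2), the restriction of $q$ to $V-v$ is non-trivial, and adjoining $p(v),q(v)$ raises the transcendence degree by at most $d$. The bound follows by induction. Hence we may assume that no neighbourhood is a clique.

Suppose that distinct maximal cliques $Q_1,Q_2$ of $G[N(v)]$ share at least $d-1$ vertices. Then $Q_1+v$ and $Q_2+v$ are cliques of size at least $d+1$ with at least $d$ common vertices. By (M3) and (M1), $q$ is trivial on their union. Thus $Q_1\cup Q_2$ is a clique, a contradiction. So Lemma 2.3 provides an ordering with $\sum a(v)\ge dn$.

Adjoin the pairs $p(v),q(v)$ to $\mathbb Q$ in this order. We claim that $v$ raises the transcendence degree by at most $2d-a(v)$. Once $p(v)$ has been adjoined, $q(v)$ satisfies $\min\{|N^-(v)|,d\}$ independent linear equations over the current field. This proves the claim when $a(v)\le d$.

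If $a(v)=d+1$, choose distinct $u_0,\dots,u_d\in N^-(v)$ with $u_0u_1\notin E$. For $x\in\mathbb C^d$ consider the system
$$(x-p(u_i))\cdot y=(x-p(u_i))\cdot q(u_i),\qquad 0\le i\le d,$$
in the unknown $y\in\mathbb C^d$. The determinant $\varphi(x)$ of its augmented matrix is a polynomial over the field generated by the earlier vertices. We have $\varphi(p(v))=0$, since $y=q(v)$ is a solution for $x=p(v)$.

Now let $x$ be the midpoint of $p(u_0)$ and $p(u_1)$. The coefficient matrix has rank $d$, and the first two equations are inconsistent because $u_0,u_1$ violate (1). Hence $\varphi$ is not the zero polynomial. So $p(v)$ contributes at most $d-1$, and $q(v)$ contributes nothing further. This proves the claim.

The total is at most $2dn-\sum a(v)\le dn$. ∎

**Theorem 3.2.** *Let $d\ge2$ and let $G$ be $d(d+1)$-connected. Let $F$ be a $(d+1)$-connected spanning subgraph of $G$ such that $F-e$ is $d$-degenerate for some edge $e$. Then there is a globally rigid circuit $H$ in $\mathbb R^d$ with $F\subseteq H\subseteq G$.*

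*Proof.* Call a complex placement $p$ a *witness* for a spanning subgraph $H$ if $p$ is in general position and the stress space of $(H,p)$ is spanned by a single stress whose stress matrix has rank $n-d-1$.

In general position, the support of a nonzero stress is a subgraph of minimum degree at least $d+1$. So a stress of $F$ that vanishes on $e$ is zero, and the stress space has dimension at most one. By Theorem 2.2, $F$ has a witness.

Let $H$ be maximal among the graphs between $F$ and $G$ that have a witness, and let $m=|E(H)|$. Let $\mathcal W$ be the set of witnesses for $H$. For $p\in\mathcal W$ the matrix $R(H,p)$ has rank $m-1$, so $m\le dn-D+1$.

If the row of an edge $f$ of $G$ were outside the row space of $R(H,p)$, then $p$ would be a witness for $H+f$. Therefore
$$\ker R(G,p)=\ker R(H,p)\qquad\text{for all }p\in\mathcal W. \tag{2}$$

Next we estimate $\dim\mathcal W$. Consider the Zariski open set of pairs $(p,\omega)\in\mathbb C^{dn}\times\mathbb C^m$ for which $p$ is in general position, $\operatorname{rank}R(H,p)\ge m-1$ and $\operatorname{rank}\Omega(\omega)\ge n-d-1$. Let $\mathcal Z$ be its subset defined by $R(H,p)^T\omega=0$. Then $\mathcal Z$ projects onto $\mathcal W$ with one-dimensional fibres.

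Fix $(p_0,\omega_0)\in\mathcal Z$. Choose $D$ of the $dn$ coordinates onto which the trivial motions of $p_0$ project isomorphically. The same coordinates work for all $p$ in a Zariski neighbourhood of $p_0$. The vector $R(H,p)^T\omega$ is always orthogonal to the trivial motions, so in this neighbourhood it vanishes as soon as its other $dn-D$ coordinates do. Thus $\mathcal Z$ is locally defined by $dn-D$ equations. It follows that $\dim\mathcal Z\ge m+D$, and
$$\dim\mathcal W\ge m+D-1.$$

Suppose that $m<dn-D+1$. By (2), for each $p\in\mathcal W$ the motions of $(G,p)$ form a space of dimension $dn-m+1>D$. The non-trivial ones are dense in it. Hence
$$\dim\mathcal N\ge(m+D-1)+(dn-m+1)=dn+D,$$
contradicting Lemma 3.1. So $m=dn-D+1$.

It remains to pass to a generic real placement, which we do as in [8]. Choose $m-1$ columns that are independent in $R(H,p_0)$. Let $\omega(p)\in\mathbb C^m$ be the vector of signed maximal minors of these columns of $R(H,p)$. Its entries are integer polynomials in $p$.

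If $p$ is in general position and $\omega(p)\ne0$, then the chosen columns span the column space, because the rank is at most $dn-D=m-1$. In that case $\omega(p)$ is a stress. In particular, $\omega(p_0)$ is a nonzero multiple of $\omega_0$. So some minor of order $n-d-1$ of $\Omega(\omega(p))$ is a nonzero integer polynomial. It does not vanish at a generic real $p$, and Theorem 2.1 shows that $H$ is globally rigid. ∎

## 4 Structural properties of tough graphs

Our goal in this section is a spanning tree of maximum degree at most three with a highly connected leaf set. The difficulty is that the vertices used to connect the tree cannot also be used to connect its leaves. We first reserve many connected subgraphs for each purpose. We then build a forest in which all reserved vertices are leaves, and finally choose the two kinds of connections simultaneously.

A map $f$ between vertex sets is a *neighbour map* if $f(v)$ is adjacent to $v$ for every $v$ in its domain.

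### 4.1 Balanced partitions

**Lemma 4.1.** *There is an absolute constant $c_1\ge100$ with the following property. Let $w_1,\dots,w_m\ge\alpha$ have sum one, where $0<\alpha\le1/2$, and let $K\ge c_1\alpha^{-1}\log\alpha^{-1}$. Then every $K$-regular graph has a vertex partition $V_1,\dots,V_m$ such that every vertex has between $0.9w_iK$ and $1.1w_iK$ neighbours in $V_i$, for all $i$.*

*Proof.* Put each vertex in $V_i$ with probability $w_i$, independently. By Chernoff's bound, the requirement fails at a given vertex with probability at most $2\alpha^{-1}e^{-\alpha K/300}$. This event is mutually independent of the corresponding events at all but at most $K^2$ other vertices. The Lovász local lemma applies if $c_1$ is large enough. ∎

For a union $X$ of classes of such a partition, let $w(X)$ be the sum of their weights.

**Lemma 4.2.** *Let $X,Y$ be unions of classes, not necessarily disjoint, and let $\lambda\le48$ be a positive integer. Put $\mu=\lambda w(X)/w(Y)$. We can give each vertex of $X$ a list of $\lambda$ of its neighbours in $Y$ so that each vertex of $Y$ is in at least $\lfloor9\mu/11\rfloor$ and at most $\lceil11\mu/9\rceil$ lists.*

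*Proof.* Every vertex has more than 48 neighbours in $Y$. Let each vertex of $X$ divide $\lambda$ units equally among these neighbours. It sends at most one unit to each, and each vertex of $Y$ receives between $9\mu/11$ and $11\mu/9$ units. Now apply the integrality theorem for flows. ∎

### 4.2 Connecting partitions by matchings

The next lemma is a case of the theory of Aharoni and Berger [1]. We include a direct proof, which follows Haxell's alternating tree method [12]. For a set $Y$ of vertices of a graph $\Gamma$, let $N[Y]$ consist of $Y$ and its neighbours. A set is *stable* if it induces no edge of $\Gamma$.

**Lemma 4.3.** *Consider a matroid with rank function $\rho$ and a graph $\Gamma$, both on a finite set $X$. If $\rho(X-N[Y])\ge\rho(X)-|Y|/2$ for every $Y\subseteq X$, then some base is stable.*

*Proof.* Suppose not, and let $I$ be a largest stable independent set. For a sequence $x_1,\dots,x_j$ in $X$, let $Y_i$ be the set of neighbours of $x_i$ in $I$. Let $B_i=Y_1\cup\dots\cup Y_i$, with $B_0=\emptyset$. Call the sequence *admissible* if for every $i\le j$:

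* $x_i\notin N[\{x_1,\dots,x_{i-1}\}\cup B_{i-1}]$;
* $x_i$ is not spanned by $I-B_{i-1}$;
* $Y_i\ne\emptyset$ if $i<j$.

The sets $Y_i$ are then disjoint, so $j\le|I|+1$. Choose $I$ and an admissible sequence so that $(|Y_1|,\dots,|Y_j|,\infty)$ is lexicographically smallest.

Suppose that $j=0$ or $Y_j\neq\emptyset$. Then $Y=\{x_1,\dots,x_j\}\cup B_j$ has at most $2|B_j|$ elements, so
$$\rho(X-N[Y])\ge\rho(X)-|B_j|>|I-B_j|.$$
Hence the sequence can be extended, contradicting its choice.

So $Y_j=\emptyset$. We have $x_j\notin I$, and $I+x_j$ is stable. It therefore contains a circuit, which must meet $B_{j-1}$. Take the least $i$ such that this circuit contains an element $y\in Y_i$, and put $I'=I+x_j-y$. This is another largest stable independent set. For $l\le i$, the sets $I'-B_{l-1}$ and $I-B_{l-1}$ have the same span. Thus $x_1,\dots,x_i$ is admissible for $I'$, with neighbour sets $Y_1,\dots,Y_{i-1},Y_i-y$. This again contradicts the choice. ∎

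For a partition $\mathcal P$ of $V$, let $\mathcal M(\mathcal P)$ be the graphic matroid on $E$ of the multigraph obtained by shrinking each part to a vertex. Edges within a part become loops.

**Lemma 4.4.** *Let $r,\Delta$ be positive integers, let $s=16r\Delta$, and let $G$ be $s$-tough. Let $C_1,\dots,C_r$ be disjoint vertex sets with neighbour maps $f_i:V\to C_i$, all of whose fibres have size between $s$ and $2s$. Let $\mathcal L$ be a family of vertex sets such that each vertex shares a member of $\mathcal L$ with fewer than $\Delta$ other vertices. Then there are a set $Z\subseteq V$ and connected subgraphs $T_1,\dots,T_r$ such that*

1. *$C_i\subseteq V(T_i)\subseteq C_i\cup Z$ for all $i$;*
2. *$\sum_i\deg_{T_i}(v)\le34$ for all $v\in V$;*
3. *$|Z\cap L|\le2$ for all $L\in\mathcal L$.*

*Proof.* Let $\mathcal P_i$ be the partition into fibres of $f_i$. Split each fibre into at most 32 sets of size at most $s/16$, called *$i$-groups*. On $X=E\times\{1,\dots,r\}$ take the direct sum of the matroids $\mathcal M(\mathcal P_i)$. Join distinct elements $(e,i),(e',j)$ in $\Gamma$ if

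* $e$ and $e'$ have a common end, or
* some member of $\mathcal L$ meets both $e$ and $e'$, or
* $i=j$ and some $i$-group meets both $e$ and $e'$.

Let $Y\subseteq X$, and let $Y_i$ be its set of elements with second coordinate $i$. Let $S_i$ consist of the ends of the edges occurring in $Y$, the members of $\mathcal L$ meeting these ends, and the $i$-groups meeting an edge of $Y_i$. Then $|S_i|\le2\Delta|Y|+s|Y_i|/8$, and so $\sum_i|S_i|\le s|Y|/4$.

Every edge $e$ of $G-S_i$ satisfies $(e,i)\notin N[Y]$. The graph $G-S_i$ has at most $1+|S_i|/s$ components, and at most $|S_i|/s$ parts of $\mathcal P_i$ lie inside $S_i$. Therefore
$$\rho(X)-\rho(X-N[Y])\le\sum_i 2|S_i|/s\le|Y|/2.$$

By Lemma 4.3 there is a stable base. It consists of pairwise vertex-disjoint matchings $M_1,\dots,M_r$, where $M_i$ forms a spanning tree on the parts of $\mathcal P_i$. Put $Z=\bigcup_iV(M_i)$. Let $T_i$ have vertex set $C_i\cup V(M_i)$, and let its edges be those of $M_i$ and the edges $xf_i(x)$ for $x\in V(M_i)$. Then $T_i$ is connected and satisfies property 1.

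A member of $\mathcal L$ meets at most one matching edge, which gives property 3. Since a base has no loops, an $i$-group contains at most one vertex of $V(M_i)$. So a vertex is incident with at most 32 edges in its role as an image $f_i(x)$, and with at most two in its role as a vertex of $Z$. This gives property 2. ∎

### 4.3 Spanning trees with highly connected leaf sets

**Theorem 4.5.** *There is an absolute constant $c_2$ such that the following holds for all $k\ge2$. Every non-complete $(c_2k\log k)$-tough graph $G$ has a spanning tree of maximum degree at most three whose leaf set $U$ induces a $k$-connected subgraph of $G$. Moreover, every vertex of $G$ has at least $k$ neighbours in $U$.*

*Proof.* Put
$$h=272,\qquad r=2kh,\qquad s'=16r\cdot5000,\qquad s=16h\cdot17s'.$$

**Step 1: the partition.** We use the following classes and weights, where $\ell$ is the least integer for which $w(L_0)\le w(P_1)/2$.

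| Classes | Weights |
|---|---|
| $C_1,\dots,C_h$ | $2/(3s)$ each |
| $C'_1,\dots,C'_r$ | $2/(3s')$ each |
| $A_1,\dots,A_{2k}$ | $1/(2s')$ each |
| $P_1,\dots,P_h$ | $w(P_i)=2^{i-h-1}/s$ |
| $L_0,\dots,L_\ell$ | $w(L_j)=\frac14(2/3)^{\ell-j}$ |

The first four rows have total weight below $1/100$, and the last row has total weight below $3/4$. One further class takes the remaining weight.

The smallest weight is $w(L_0)>w(P_1)/3$, which is at least a positive absolute constant divided by $k$. Hence Lemma 4.1 applies with an even integer $K=O(k\log k)$, and we may take $K\ge s$. Choose $c_2$ so that $c_2k\log k\ge K$. Take a $K$-regular spanning subgraph of $G$ by Theorem 2.5, and partition it by Lemma 4.1.

Set $P_0=L_0$ and $L_{\ell+1}=V-(L_1\cup\dots\cup L_\ell)$. Note that $L_0\subseteq L_{\ell+1}$ and
$$w(L_{\ell+1})=\tfrac14+3w(L_0)\le\tfrac32w(L_\ell).$$
Lemma 4.2 now provides the following objects.

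* **(a)** For $0\le j\le\ell$, each vertex of $L_{j+1}$ has a list of 48 neighbours in $L_j$. Each vertex of $L_j$ is in at most 88 of these lists.
* **(b)** For $1\le i\le h$, each vertex of $P_{i-1}$ has a list of 48 neighbours in $P_i$. Each vertex of $P_i$ is in at most 44 of these lists.
* **(c)** For $1\le a\le2k$, each vertex of $V$ has a list of three neighbours in $A_a$. Each vertex of $A_a$ is in at most $8s'$ of these lists.
* **(d)** There are neighbour maps $V\to C_i$ with fibre sizes in $[s,2s]$, and $V\to C'_j$ with fibre sizes in $[s',2s']$.
* **(e)** There are injective neighbour maps $P_i\to C_i$ for $1\le i\le h$, and $A_a\to C'_j$ for all $a,j$.

**Step 2: the reserved subgraphs.** The classes from which the lists in (a)–(c) are drawn are pairwise disjoint. So a vertex shares a list from (a) or (b) with at most $88\cdot47<5000$ other vertices. It shares a list from (a)–(c) with fewer than $17s'$ other vertices.

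Apply Lemma 4.4 to $C_1,\dots,C_h$ and the lists in (a)–(c), with $\Delta=17s'$. We obtain $Z$ and $T_1,\dots,T_h$. Apply it again to $C'_1,\dots,C'_r$ and the lists in (a) and (b), with $\Delta=5000$. We obtain $Z'$ and $T'_1,\dots,T'_r$. Put $Z^*=Z\cup Z'$.

**Step 3: a spanning forest.** Every list in (a) or (b) has at least 44 vertices outside $Z^*$. By Hall's theorem there are neighbour maps
$$L_{j+1}\to L_j-Z^*\qquad(0\le j\le\ell)$$
with fibres of size at most two, and injective neighbour maps
$$P_{i-1}\to P_i-Z^*\qquad(1\le i\le h).$$

Call the vertices of $L_0-Z^*$ *roots*. The sets $L_1,\dots,L_{\ell+1}$ partition $V$. Give each non-root vertex its image under the first family of maps as its parent. Following parents always leads to a root, so this defines a spanning forest. Each vertex has at most two children, and all vertices with children lie in $(L_0\cup\dots\cup L_\ell)-Z^*$.

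The second family of maps gives, for each root $x_0$, a path $x_0x_1\dots x_h$ with $x_i\in P_i-Z^*$. For $1\le i\le h$, let $y_i\in C_i$ be the image of $x_i$ under (e). The vertices obtained from different roots are distinct, and the $x_i,y_i$ with $i\ge1$ have no children so far. For $1\le i\le h$, change the parent of $x_i$ to $x_{i-1}$ and the parent of $y_i$ to $x_i$.

Roots now have at most three children and other vertices have at most two. So the resulting spanning forest $\Phi$ has maximum degree at most three. Every vertex of $Z^*$, and of the classes $C_i$, $C'_j$ and $A_a$, has degree one in $\Phi$. Let $\mathcal Q_0$ be the partition of $V$ into components of $\Phi$. Every part of $\mathcal Q_0$ meets every $C_i$.

**Step 4: dominating sets.** Put $A_a^*=A_a-Z$. By (c), every vertex has a neighbour in $A_a^*$. Choose a neighbour map $g_a:V\to A_a^*$ such that, for every $u\in A_a^*$ and every $j$, the image of $u$ in $C'_j$ under (e) is sent back to $u$. This is possible because the maps in (e) are injective and the $C'_j$ are disjoint.

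Let $\mathcal Q_a$ be the partition into fibres of $g_a$. Every part of $\mathcal Q_a$ meets every $C'_j$.

**Step 5: the connections.** Restrict $\mathcal M(\mathcal Q_0)$ to $\bigcup_iE(T_i)$. For $1\le a\le2k$, restrict $\mathcal M(\mathcal Q_a)$ to $\bigcup_jE(T'_j)$. Each $T_i$ is connected and meets all parts of $\mathcal Q_0$, so it contains a spanning tree on these parts. The same holds for each $T'_j$ and each $\mathcal Q_a$ with $a\ge1$.

Take the direct sum of these $2k+1$ matroids, and join two elements in $\Gamma$ if their edges have a common end. Let $Y$ be a set of elements and let $S$ be the set of their ends. Some $T_i$ has at most $34|S|/h$ edges meeting $S$, and some $T'_j$ has at most $34|S|/r$. So deleting $N[Y]$ lowers the rank by at most
$$68|Y|\left(\frac1h+\frac{2k}r\right)=\frac{|Y|}2.$$
Lemma 4.3 gives pairwise vertex-disjoint matchings $M_0,\dots,M_{2k}$ such that $M_a$ forms a spanning tree on the parts of $\mathcal Q_a$. We have $V(M_0)\subseteq Z\cup\bigcup_iC_i$, and $V(M_a)\subseteq Z'\cup\bigcup_jC'_j$ for $a\ge1$.

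Thus $T=\Phi+M_0$ is a spanning tree of maximum degree at most three. Let $U$ be its leaf set. For $1\le a\le2k$ put $U_a=A_a^*\cup V(M_a)$. Its vertices have degree one in $\Phi$ and avoid $V(M_0)$, so $U_a\subseteq U$. Each edge $xy\in M_a$ gives a walk $g_a(x),x,y,g_a(y)$ in $G[U_a]$, so $G[U_a]$ is connected.

Every vertex has a neighbour in each of the disjoint sets $A_a^*$, and hence at least $2k$ neighbours in $U$. Finally, a vertex lies in at most two of the sets $U_a$. So a set $S$ of fewer than $k$ vertices misses some $U_a$. This $U_a$ is connected and contains a neighbour of every vertex, so $G[U]-S$ is connected. ∎

## 5 Globally rigid spanning subgraphs of minimum size

We now turn the tree into a subgraph to which Theorem 3.2 applies. Our use of Mader's theorem resembles that of Cheriyan and Thurimella [4].

**Lemma 5.1.** *Let $d\ge2$, and suppose that $G$ has a spanning tree as in Theorem 4.5 with $k=d+1$. Then $G$ has a $(d+1)$-connected spanning subgraph $F$ such that $F-e$ is $d$-degenerate for some edge $e$.*

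*Proof.* Let $T$ be the tree, $U$ its leaf set and $W=V-U$. Every degree in $T$ is at most $3\le d+1$. Form $G'$ from $T\cup G[U]$ by adding edges of $G$ between $W$ and $U$ until every vertex of $W$ has degree exactly $d+1$. Then $G'[W]$ is a tree, and every vertex of $U$ has a neighbour in $W$.

We claim that $G'$ is $(d+1)$-connected. Let $|S|\le d$. The non-empty set $U-S$ lies in one component of $G'-S$. Suppose there is another component, with vertex set $X\subseteq W$.

Each vertex of $X$ has $d+1$ neighbours in $X\cup S$. So the tree $G'[X]$ has at least two vertices, and two of its leaves are adjacent to all of $S$. A vertex of $S\cap W$ would close a cycle in $G'[W]$. Hence $S\subseteq U$ and $X=W$. But then the vertices of $U-S$ have neighbours in $X$, a contradiction.

Let $F$ be a minimally $(d+1)$-connected spanning subgraph of $G'$. It contains all edges of $G'$ incident with $W$. Let $e$ be one of them, and suppose that $F-e$ has a subgraph $F'$ of minimum degree at least $d+1$.

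If $F'$ contains a vertex of $W$, it contains all edges of $F$ at that vertex. Since $F[W]$ is connected, it then contains $e$, which is impossible. So $V(F')\subseteq U$. Every vertex of $F'$ has a further neighbour in $W$, and so has degree at least $d+2$ in $F$. A cycle of $F'$ now contradicts Theorem 2.4. ∎

**Theorem 5.2.** *There is an absolute constant $c$ such that the following holds for every $d\ge2$. Every $d(d+1)$-connected and $(c\,d\log d)$-tough graph on $n$ vertices has a spanning subgraph that is globally rigid in $\mathbb R^d$ and has exactly $dn-\binom{d+1}2+1$ edges.*

*Proof.* Globally rigid circuits exist on every number $n\ge d+2$ of vertices. They are obtained from $K_{d+2}$ by 1-extensions, each of which increases the number of edges by $d$ (see [6] and the proof of [14, Lemma 6.1]). This settles complete graphs.

For the other graphs, choose $c$ so that $c\,d\log d\ge c_2(d+1)\log(d+1)$ for all $d\ge2$. Then apply Theorem 4.5, Lemma 5.1 and Theorem 3.2 in turn. ∎

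### 5.1 The toughness threshold

The following observation goes back to Matthews and Sumner [18].

**Lemma 5.3.** *A $\kappa$-connected graph with no induced $K_{1,b+1}$ is $(\kappa/b)$-tough.*

*Proof.* If $G-S$ is disconnected, each component has at least $\kappa$ neighbours in $S$. Each vertex of $S$ has neighbours in at most $b$ components. ∎

**Theorem 5.4.** *Let $\tau_d=(d(d+1)-1)/2$.*

1. *For all sufficiently large $d$ and all $t>\tau_d$, every $t$-tough graph on at least $d+2$ vertices has a spanning globally rigid circuit in $\mathbb R^d$. The same holds for every $d\ge2$ if in addition $t\ge c\,d\log d$.*
2. *For every $d\ge2$ there are arbitrarily large $\tau_d$-tough graphs that are not even rigid in $\mathbb R^d$.*

*Proof.* Complete graphs were treated above. A non-complete $t$-tough graph with $t>\tau_d$ is $d(d+1)$-connected. Also $\tau_d\ge c\,d\log d$ for large $d$. So the first part follows from Theorem 5.2.

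For the second part we use the examples of Lovász and Yemini [16]. Let $\kappa=d(d+1)-1$ and take a large $\kappa$-regular $\kappa$-connected graph. Replace each vertex by a clique of size $\kappa$, attaching its original edges to distinct vertices of the clique. The resulting graph is $\kappa$-connected and is not rigid in $\mathbb R^d$; see [20, Section 2.1]. It has no induced $K_{1,3}$, so it is $(\kappa/2)$-tough by Lemma 5.3. ∎

### 5.2 Unit disk graphs

A unit disk graph has no induced $K_{1,6}$, since among six neighbours of a point two subtend an angle of at most $60^\circ$. Lemma 5.3 and Theorem 5.2 give the following.

**Corollary 5.5.** *Let $d\ge2$. Every graph with no induced $K_{1,b+1}$ and with connectivity at least $\max\{d(d+1),\,cbd\log d\}$ has a spanning globally rigid circuit in $\mathbb R^d$. In particular, there is a constant $\kappa_0$ such that every $\kappa_0$-connected unit disk graph has a spanning subgraph with $2n-2$ edges that is globally rigid in $\mathbb R^2$.*

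## 6 Concluding remarks

Some toughness is always necessary. Suppose that $G$ has a spanning globally rigid circuit $H$ and that $G-S$ is disconnected, so $|S|\ge d+1$. For the vertex set $X$ of any component of $G-S$, the graph $H-X$ is independent in the rigidity matroid. It therefore has at most $d(n-|X|)-D$ edges (see [19]), so at least $d|X|+1$ edges of $H$ meet $X$. Summing over the components shows that there are at most $d|S|-D+1$ of them. Thus $G$ is $(1/d)$-tough.

For $d(d+1)$-connected graphs, the toughness needed therefore lies between $1/d$ and $c\,d\log d$. We do not know whether an absolute constant suffices. Our constant $c$ is very large, and the exact threshold for small $d$, including $d=2$, remains open.

Finally, our proof establishes existence only. We have not shown that the subgraph can be found in polynomial time.
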